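\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\begin{document}
\title{Minimax limits of static linear networks for distributed entanglement generation under an unknown phase shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi and Nurdin showed that, for a range of pump amplitudes, a feedback loop of two nondegenerate optical parametric amplifiers (NOPAs) is locally optimal for distributing EPR entanglement. We determine how far this scheme can be improved when the links carry an unknown phase $\theta$, with $|\theta|\le\delta<\pi/2$. The optimization is over all static linear networks at two sites joined by $N$ links. If $\theta$ is an offset between the phase references of the sites, the worst-case variance of the noisiest EPR quadrature is at least $\lambda_N$ shot-noise units, where $\lambda_N$ solves the modular equation of degree $N$ with $\lambda_1=\sin\delta$. For even $N$ and lossless devices this is the exact infimum. It is approached by a stable cascade of $N/2$ dual-NOPA loops with staggered phases, pumped near threshold. For the usual sum criterion the cascade is optimal within a factor of two, and exactly optimal among polarization-preserving networks. As $\delta\to\pi/2$, feedback needs exponentially fewer links than any loop-free network. If $\theta$ is instead a shift common to all links, no number of links brings the variance below $\delta/\pi$. We find the exact infimum in this case too, and it equals $\delta/\pi+O(\delta^3)$.
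\end{abstract}

\section{Introduction}
\label{sec:intro}
Two propagating optical fields are Einstein-Podolsky-Rosen (EPR) entangled when the sum of their amplitude quadratures and the difference of their phase quadratures fluctuate less than shot noise. The standard source of such fields is the nondegenerate optical parametric amplifier (NOPA). When the fields go to two distant parties, Alice and Bob, the squeezing is only as good as their knowledge of the optical phases between them, because a phase error mixes anti-squeezed noise into the measured quadratures.

In \cite{SNqip}, Shi and Nurdin placed one NOPA at each site and joined the two in a coherent feedback loop. They later optimized a surrounding passive network numerically \cite{SNacc} and studied longer chains of NOPAs \cite{SNchain}. In \cite{SNlocal} they proved, in the infinite bandwidth limit and for a range of pump amplitudes, that the scattering matrix of the loop is a local minimizer of the two-mode squeezing spectrum $V$. They also asked whether another network does better.

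If the scattering is known exactly and there is no loss, $V$ already tends to zero as the loop approaches threshold. What can still be improved is the width of the minimum. One of the four Hessian eigenvalues computed in \cite{SNlocal} diverges at threshold and the other three stay bounded, so some perturbations are far more harmful than others. The explicit formulae of \cite{SNphase} show the same effect. Near threshold, equal phase shifts in the two links make $V$ diverge, whereas opposite shifts leave it finite. That work, which is the closest to the present one, treats this single network and compensates known shifts at its outputs.

In this paper the shift $\theta$ is unknown, with $|\theta|\le\delta<\pi/2$, and the network is free. Alice and Bob may use any static linear devices, joined by $N$ one-way links. The devices are fixed in advance, so a nonlinear servo that estimates $\theta$ is outside the model. Besides $V$, we use the quantity $\bar V\in[V,2V]$ that measures the noisiest EPR quadrature. Both equal $4$ at shot noise, and they coincide for polarization-preserving networks. The results are as follows.
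\begin{enumerate}
\item If $\theta$ is an offset between the two phase references, every network has worst-case $\bar V\ge4\lambda_N$. Here $\lambda_1=\sin\delta$, $\lambda_2=\tan^2(\delta/2)$, and $\lambda_N$ decays exponentially in $N$ (Theorem~\ref{th:lower}).
\item For even $N$, a lossless cascade of dual-NOPA loops approaches this bound as the pump tends to threshold. In this sense the scheme of \cite{SNqip} is minimax optimal among all static linear networks with two links. For $\delta<\pi/4$, the penalty due to transmission loss is bounded independently of the length of the cascade (Theorem~\ref{th:cascade}).
\item As $\delta\to\pi/2$, holding $V$ at a fixed level below $4$ takes $O(\log(1/\cos\delta))$ lossless links with feedback. Without feedback it takes at least order $(\cos\delta)^{-1/2}$ links (Theorem~\ref{th:loopfree}).
\item If $\theta$ is common to all links, the worst-case $V$ is at least $4\delta/\pi$ for every $N$. The exact infimum over lossless networks of all sizes is given by a harmonic measure, and loop-free networks approach it (Theorem~\ref{th:common}).
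\end{enumerate}

Several ingredients come from earlier work. The network formalism is that of \cite{GJN}. Sequences of squeezers have been studied as SU(1,1) quantum signal processing \cite{Rossi} and as composite sequences for error suppression \cite{Kashani}. Feedback is used in \cite{Low} to obtain rational responses in quantum signal processing. The extremal functions below are Zolotarev's \cite{Akhiezer,NgTsang}, which also underlie elliptic filters, and approximation on two opposite arcs is studied in \cite{GN}. What is new here is the reduction of an arbitrary active, noisy, multimode network to a scalar extremal problem with no loss in degree, together with the matching networks.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:model} defines the networks and derives their common structure. Section~\ref{sec:opt} solves the two optimization problems, and Section~\ref{sec:conclusion} concludes.

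\section{Preliminaries}
\label{sec:prelim}
We write $\imath=\sqrt{-1}$. The symbols $\cdot^\#$, $\cdot^T$ and $\cdot^*$ stand for entrywise conjugate (or adjoint), transpose and conjugate transpose. Norms are Euclidean norms and the induced operator norms, and $\mathbb D$ is the open unit disc. Second moments of fields are spectral densities, with the delta function omitted. We fix $\delta\in(0,\pi/2)$ and put $\mathcal I=[-\delta,\delta]$.

\subsection{Static linear quantum systems}
A static linear system maps a vector $u$ of input fields to a vector $y=Eu+Fu^\#$ of equally many output fields, where \cite{GJN}
\begin{equation}
E^*E-F^TF^\#=I,\qquad E^*F=F^TE^\#. \label{eq:bog}
\end{equation}
It is convenient to replace $u^\#$ and $y^\#$ by independent complex vectors $u'$ and $y'$, so that
\begin{equation}
y=Eu+Fu',\qquad y'=F^\#u+E^\#u'. \label{eq:doubled}
\end{equation}
Then (\ref{eq:bog}) is equivalent to the identity $\|y\|^2-\|y'\|^2=\|u\|^2-\|u'\|^2$. The matrix $E$ is invertible, and $u=0$ implies $y=Zy'$ with $Z=F(E^\#)^{-1}$. From (\ref{eq:bog}),
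\begin{equation}
Z=Z^T,\qquad Z^*=F^\#E^{-1},\qquad I-ZZ^*=(EE^*)^{-1}. \label{eq:Z}
\end{equation}

\subsection{EPR entanglement}
Let the inputs be in the vacuum state, and let $y_1$ and $y_2$ be the outputs of interest. Put $e=y_1+y_2^*$. Then $e+e^*$ is the sum of the amplitude quadratures and $(e-e^*)/\imath$ is the difference of the phase quadratures. Their variances are $V_+$ and $V_-$. Since $[e,e^*]=0$, the matrix
\[
\Sigma=\left[\begin{array}{cc}\langle ee^*\rangle&\langle ee\rangle\\ \langle e^*e^*\rangle&\langle e^*e\rangle\end{array}\right]
\]
has equal diagonal entries.

\begin{definition}
The sum criterion and the worst-quadrature criterion are
\[
V=V_++V_-=2\operatorname{Tr}\Sigma,\qquad
\bar V=2\max_\psi\left\langle(e^{\imath\psi}e+e^{-\imath\psi}e^*)^2\right\rangle=4\|\Sigma\|.
\]
A system is \emph{balanced} if $\langle ee\rangle=0$.
\end{definition}

The fields are EPR entangled when $V<4$. We always have $V\le\bar V\le2V$, and $V=\bar V$ for a balanced system.

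Call a network \emph{polarization-preserving} if its fields fall into two classes, with $y_1$ and $y_2$ in different classes, such that passive elements act within a class and each NOPA couples one field from each class. Multiplying the two classes by $e^{\imath\psi}$ and $e^{-\imath\psi}$ preserves the equations and the vacuum, and it multiplies $e$ by $e^{\pm\imath\psi}$. Such networks are therefore balanced.

\subsection{The NOPA}
A lossless NOPA with normalized pump amplitude $x\in[0,1)$ acts in the infinite bandwidth limit as \cite{SNlocal}
\begin{equation}
\xi_{out,a}=-c\,\xi_{in,a}-s\,\xi_{in,b}^*,\qquad
\xi_{out,b}=-c\,\xi_{in,b}-s\,\xi_{in,a}^*, \label{eq:nopa}
\end{equation}
where $s=2x/(1-x^2)$ and $c=\sqrt{1+s^2}$. The threshold $x=\sqrt2-1$ of the dual-NOPA loop corresponds to $s=1$.

\subsection{Zolotarev's extremal function}
For $k\in(0,1)$ let $k'=\sqrt{1-k^2}$, let $K(k)$ be the complete elliptic integral of the first kind, and let $\mu(k)=\frac\pi2K(k')/K(k)$. The function $\mu$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and \cite[Ch.~5]{AVV}
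\begin{equation}
\mu\!\left(\frac{1-k'}{1+k'}\right)=2\mu(k),\qquad \mu(k)\mu(k')=\frac{\pi^2}4,\qquad \mu(k)\le\ln\frac4k. \label{eq:mu}
\end{equation}
Define $\lambda_N\in(0,1)$ by the modular equation
\begin{equation}
\mu(\lambda_N)=N\mu(\sin\delta). \label{eq:lambda}
\end{equation}
Thus $\lambda_1=\sin\delta$, $\lambda_2=\tan^2(\delta/2)$ and $\lambda_N\le4e^{-N\mu(\sin\delta)}$.

We use the following classical transformation formula \cite{Akhiezer,NgTsang}, in which $\operatorname{cd}=\operatorname{cn}/\operatorname{dn}$. Let $\mu(k_n)=n\mu(k)$ and $c_j=\sqrt k\operatorname{cd}((2j-1)K(k)/n,k)$. Then $h_n(\tau)=\prod_{j=1}^n(\tau-c_j)/(1-c_j\tau)$ satisfies
\begin{equation}
h_n\!\left(\sqrt k\operatorname{cd}(tK(k),k)\right)=\sqrt{k_n}\operatorname{cd}(ntK(k_n),k_n). \label{eq:jacobi}
\end{equation}

\begin{lemma}
\label{lem:nodes}
Take $k=\lambda_2$ and $\theta_j=2\arctan c_j$ for $j=1,\dots,n$. Then
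\begin{equation}
\prod_{j=1}^n\tan^2\frac{\theta-\theta_j}2\le\lambda_{2n}\qquad(\theta\in\mathcal I). \label{eq:zolotarev}
\end{equation}
Equality holds at points $\phi_0,\dots,\phi_n$ with $\delta=\phi_0>\theta_1>\phi_1>\dots>\theta_n>\phi_n=-\delta$.
\end{lemma}
\begin{proof}
With $\tau=\tan(\theta/2)$ we have $\tan\frac{\theta-\theta_j}2=(\tau-c_j)/(1+c_j\tau)$. Since $c_{n+1-j}=-c_j$, the product in (\ref{eq:zolotarev}) is $h_n(\tau)^2$. As $t$ runs from $0$ to $2$, the point $\tau=\sqrt k\operatorname{cd}(tK(k),k)$ decreases from $\tan(\delta/2)$ to $-\tan(\delta/2)$. By (\ref{eq:jacobi}), $h_n^2\le k_n=\lambda_{2n}$ there, with equality at $t=2j/n$.
\end{proof}

\begin{lemma}
\label{lem:trig}
Let $Y\ge0$ be a trigonometric polynomial of degree at most $N$, where $N\ge1$. If $Y(\theta+\pi)>0$ and $Y(\theta)\le\varrho\,Y(\theta+\pi)$ for all $\theta\in\mathcal I$, then $\varrho\ge\lambda_{2N}$.
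\end{lemma}
\begin{proof}
Take the points of Lemma~\ref{lem:nodes} with $n=N$, and put
\[
Y_0(\theta)=\prod_{j=1}^N\sin^2\frac{\theta-\theta_j}2,\qquad
\Psi(\theta)=Y(\theta)Y_0(\theta+\pi)-Y(\theta+\pi)Y_0(\theta).
\]
Then $\Psi$ has degree at most $2N$ and $\Psi(\theta+\pi)=-\Psi(\theta)$. It contains only odd harmonics, so its degree is at most $2N-1$.

Suppose $\varrho<\lambda_{2N}$. Since $Y_0(\phi_j)=\lambda_{2N}Y_0(\phi_j+\pi)>0$, we have $\Psi(\phi_j)<0$ for all $j$. Also $\Psi(\theta_j)\ge0$. Counting multiplicity, $\Psi$ has at least $2N$ zeros in $\mathcal I$ and as many in $\mathcal I+\pi$. A nonzero trigonometric polynomial of degree at most $2N-1$ has at most $4N-2$ zeros in a period, a contradiction.
\end{proof}

\section{The system model}
\label{sec:model}
Alice and Bob each hold an arbitrary static linear system, with any finite number of ports. They are joined by $N\ge1$ links, each carrying one field from one site to the other. Link $\ell$ turns the sent field $w_\ell$ into the received field $r_\ell=z_\ell w_\ell$, where $|z_\ell|=1$. The remaining inputs form a vector $u$ of vacuum fields, and the remaining outputs form a vector $y$. Alice holds $y_1$, Bob holds $y_2$, and the other entries of $y$ are discarded.

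The local systems may contain any number of NOPAs, single-mode squeezers, passive elements and internal loops. Amplification losses are represented by extra vacuum inputs and discarded outputs. So are transmission losses, which commute with $z_\ell$ and can be assigned to the receiving site. The lower bounds below therefore hold with or without losses.

The phases depend on one unknown parameter $\theta\in\mathcal I$, and the local systems do not depend on it. We consider two cases.
\begin{itemize}
\item \emph{Reference offset:} $z_\ell=e^{\imath\theta}$ on links from Alice to Bob, and $z_\ell=e^{-\imath\theta}$ on links from Bob to Alice. This occurs when each party derives pumps and local oscillators from its own laser and the two lasers differ in phase by $\theta$.
\item \emph{Common shift:} $z_\ell=e^{\imath\theta}$ on every link. This occurs when the links share a path whose length has drifted.
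\end{itemize}

In the notation of (\ref{eq:doubled}), the link equations are $r_\ell=z_\ell w_\ell$ and $r'_\ell=z_\ell^*w'_\ell$. The network is \emph{well-posed} at $\theta$ if $u=u'=0$ forces $r=r'=0$. We assume this for all $\theta\in\mathcal I$. The lower bounds need no stability assumption. Because the links preserve norms, a well-posed network is again a static linear system, with matrices $E$, $F$ and $Z$ depending on $\theta$.

Let $\Pi=[I_2\ \ 0]$ select the first two outputs, and define
\[
\sigma=\left[\begin{array}{cc}0&1\\1&0\end{array}\right],\quad
J=\left[\begin{array}{cc}1&0\\0&-1\end{array}\right],\quad
R=-\Pi Z\Pi^*\sigma,\quad \zeta=\frac12\operatorname{Tr}R.
\]
The next lemma says that strong entanglement forces the $2\times2$ matrix $R$ to be close to the identity.

\begin{lemma}
\label{lem:noise}
At a well-posed $\theta$ we have $\|R\|<1$ and
\begin{equation}
\frac V4\ge\frac{|1-\zeta|^2}{1-|\zeta|^2}. \label{eq:scalar}
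\end{equation}
If $\bar V\le4v$, then $\|(1+v)R-I\|\le v$. If there are only two outputs and $Z=-\zeta\sigma$, then the network is balanced and (\ref{eq:scalar}) is an equality.
\end{lemma}
\begin{proof}
The vector $(e,e^*)^T$ equals $\Pi y+\sigma\Pi y^\#$. Its coefficient on $u$ is $G=\Pi E+\sigma\Pi F^\#$, so $\Sigma=GG^*$. Put $L=\Pi(E^*)^{-1}$. By (\ref{eq:Z}),
\[
GL^*=I+\sigma\Pi Z^*\Pi^*=(I-R)^*,\qquad
0<LL^*=\Pi(I-ZZ^*)\Pi^*\le I-RR^*.
\]
In particular $\|R\|<1$. The Cauchy--Schwarz inequality, with $\operatorname{Tr}[RR^*]\ge2|\zeta|^2$, gives
\[
4|1-\zeta|^2=|\operatorname{Tr}[GL^*]|^2\le\operatorname{Tr}\Sigma\cdot\operatorname{Tr}[LL^*]\le\frac V2\cdot2(1-|\zeta|^2),
\]
which is (\ref{eq:scalar}). If $\|\Sigma\|\le v$, then
\[
(I-R)(I-R)^*=LG^*GL^*\le v(I-RR^*).
\]
Multiplying by $1+v$ and completing the square gives $((1+v)R-I)((1+v)R-I)^*\le v^2I$. In the last case of the lemma, $G=(1-\zeta^*)E$ and $EE^*=(1-|\zeta|^2)^{-1}I$.
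\end{proof}

The second lemma describes how $R$ depends on the phases. Its proof uses the Potapov--Ginzburg transform, which reverses the direction of the primed signals.

\begin{lemma}
\label{lem:structure}
Let $\Lambda=\operatorname{diag}(z_1,\dots,z_N,z_1,\dots,z_N)$. There is a contraction $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, independent of $\theta$ and with $A$ of size $2N\times2N$, such that at every well-posed $\theta$ the matrix $I-A\Lambda$ is invertible and
\begin{equation}
R=D+C\Lambda(I-A\Lambda)^{-1}B. \label{eq:lft}
\end{equation}
The network is then also well-posed at $\theta+\pi$, and
\begin{equation}
R(\theta+\pi)=-JR(\theta)J,\qquad \zeta(\theta+\pi)=-\zeta(\theta). \label{eq:odd}
\end{equation}
\end{lemma}
\begin{proof}
With the links removed, the two sites form one static linear system from $(r,u)$ to $(w,y)$. The second equation in (\ref{eq:doubled}) for this system can be solved for $(r',u')$. This gives a linear map
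\[
(r,w',u,y')\longmapsto(w,r',y,u')
\]
that does not depend on $\theta$. It preserves the norm, by the identity following (\ref{eq:doubled}). With $X=(w,r')$, the link equations become $(r,w')=\Lambda X$.

For $f\in\mathbb C^2$ set $u=0$ and $y'=-\Pi^*\sigma f$. Restricting the map to these inputs and keeping only the outputs $X$ and $\Pi y$ gives a contraction, and the network equations read
\[
X=A\Lambda X+Bf,\qquad \Pi y=C\Lambda X+Df.
\]
If $X=A\Lambda X$, we obtain a solution with $u=y'=0$. Norm preservation and $\|\Lambda X\|=\|X\|$ give $u'=0$, and well-posedness then gives $X=0$. So $I-A\Lambda$ is invertible. Since $u=0$ implies $\Pi y=\Pi Zy'=Rf$, we get (\ref{eq:lft}).

Finally, change the sign of every signal entering or leaving Bob's system. This preserves the equations of both sites. Each link has exactly one end at Bob's site, so solutions for $(z_\ell)$ become solutions for $(-z_\ell)$, that is, for $\theta+\pi$. The matrix $\Pi Z\Pi^*$ is conjugated by $J$, and $J\sigma=-\sigma J$ gives (\ref{eq:odd}).
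\end{proof}

\section{Optimization of the network}
\label{sec:opt}

\subsection{Reference offset}
By (\ref{eq:odd}), a network that works well on $\mathcal I$ has $R$ close to $I$ on one arc of the unit circle and close to $-I$ on the opposite arc. The entries of $R$ can have degree $2N$ in $e^{\imath\theta}$, so a bound based on a single entry loses a factor of two in the exponent. We avoid this by applying $R$ to a suitable vector polynomial of degree $N$.

\begin{theorem}
\label{th:lower}
Under a reference offset, every static linear network with $N$ links that is well-posed on $\mathcal I$ satisfies
\[
\max_{\theta\in\mathcal I}\bar V(\theta)\ge4\lambda_N.
\]
Consequently $\max_{\mathcal I}V\ge2\lambda_N$, and $\max_{\mathcal I}V\ge4\lambda_N$ if the network is balanced.
\end{theorem}
\begin{proof}
Let $v=\max_{\mathcal I}\bar V/4$. We may assume $v<1$. Put $z=e^{\imath\theta}$ and write $\Lambda=\Lambda_1(z)\Lambda_2(z)^{-1}$, where $\Lambda_1$ and $\Lambda_2$ are diagonal with entries $1$ or $z$. We look for a polynomial $g(z)\in\mathbb C^{2N}$ of degree at most $N-1$ and a polynomial $f(z)\in\mathbb C^2$ of degree at most $N$ such that
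\begin{equation}
(\Lambda_2(z)-A\Lambda_1(z))\,g(z)=Bf(z). \label{eq:section}
\end{equation}
Both sides have degree at most $N$. So (\ref{eq:section}) consists of $2N(N+1)$ homogeneous linear equations in $2N^2+2(N+1)$ unknown coefficients, and it has a nonzero solution.

On $\mathcal I$ and $\mathcal I+\pi$ the matrix $\Lambda_2-A\Lambda_1=(I-A\Lambda)\Lambda_2$ is invertible. Hence $f$ is not identically zero, and (\ref{eq:lft}) gives
\[
Rf=p\quad\text{on both arcs},\qquad\text{where } p=Df+C\Lambda_1g.
\]
The polynomial $p$ has degree at most $N$. If $f$ vanishes at a point $z_0$ of either arc then so does $p$, and we divide both by $z-z_0$. The relation $Rf=p$ persists by continuity. We may therefore assume that $f$ has no zero on the arcs.

Define the real trigonometric polynomials of degree at most $N$
\[
P=(1+v)\|p\|^2+(1-v)\|f\|^2,\qquad Q=2\operatorname{Re}f^*p.
\]
On $\mathcal I$, Lemma~\ref{lem:noise} gives $\|(1+v)p-f\|\le v\|f\|$, which expands to $P\le Q$. On $\mathcal I+\pi$, (\ref{eq:odd}) gives $\|(1+v)p+f\|\le v\|f\|$, which expands to $P\le-Q$. On both arcs $P>0$. With $v'=\sqrt{1-v^2}$, we have for every $\theta$
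\[
P\ge2v'\|p\|\|f\|\ge v'|Q|.
\]

Put $P_\pm=P\pm v'Q\ge0$ and $\varrho=(1-v')/(1+v')$. On $\mathcal I$ we have $P_+>0$ and $P_-\le\varrho P_+$. On $\mathcal I+\pi$ we have $P_->0$ and $P_+\le\varrho P_-$. Therefore $Y(\theta)=P_-(\theta)+P_+(\theta+\pi)$ satisfies the hypotheses of Lemma~\ref{lem:trig}, and $\varrho\ge\lambda_{2N}$. By (\ref{eq:mu}) and (\ref{eq:lambda}), $2\mu(v)=\mu(\varrho)\le2N\mu(\sin\delta)$, that is, $v\ge\lambda_N$. The last assertions follow from $\bar V\le2V$ and from $\bar V=V$ for balanced networks.
\end{proof}

We now construct the matching network, which we call the \emph{staggered cascade}. It has $n$ stages and $2n$ links. Each stage is a copy of the dual-NOPA loop of \cite{SNqip}, with one NOPA at each site and one link in each direction. In stage $j$, Bob multiplies the field he receives by $e^{-\imath\theta_j}$ and the field he sends by $e^{\imath\theta_j}$, with $\theta_j$ as in Lemma~\ref{lem:nodes}. The first stage has vacuum inputs. At each site, the output of one stage is the input of the next. The cascade is polarization-preserving if the two classes are exchanged from one stage to the next.

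\begin{theorem}
\label{th:cascade}
Under a reference offset, the staggered cascade with lossless NOPAs and $0<x<\sqrt2-1$ is balanced, and it is stable for every $\theta$ and all link delays.
\begin{enumerate}
\item[(i)] With lossless links,
\begin{equation}
V(\theta)=4\prod_{j=1}^n\frac{1+s^2-2s\cos(\theta-\theta_j)}{1+s^2+2s\cos(\theta-\theta_j)}, \label{eq:product}
\end{equation}
and $\max_{\mathcal I}V\to4\lambda_{2n}$ as $x\uparrow\sqrt2-1$. Hence $4\lambda_{2n}$ is the infimum of $\max_{\mathcal I}\bar V$ over all networks with $2n$ links, and of $\max_{\mathcal I}V$ over the balanced ones.
\item[(ii)] If $\delta<\pi/4$, each link has amplitude transmission $\alpha\in(0,1)$, and the pump is set so that $s=\alpha$, then
\[
\max_{\mathcal I}\frac V4\le\lambda_{2n}+\frac1{\cos2\delta}\cdot\frac{1-\alpha^2}{1+\alpha^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Consider one stage, and let the index $i=1,2$ refer to Alice and Bob. Put $\varphi=\theta-\theta_j$, $z=e^{\imath\varphi}$ and $\beta=\sqrt{1-\alpha^2}$, allowing $\alpha=1$. By (\ref{eq:nopa}),
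\begin{gather*}
w_i=-cu_i-sr_i^*,\qquad y_i=-cr_i-su_i^*,\\
r_2=\alpha zw_1+\beta\xi_2,\qquad r_1=\alpha z^*w_2+\beta\xi_1,
\end{gather*}
where $\xi_1$ and $\xi_2$ are vacuum fields.

The loop consists of conjugations, phases and delays, with gain $\alpha s<1$ on each passage. It is therefore well-posed and stable by the small gain theorem. The stages are connected in series, so the same holds for the cascade.

Write $e_u=u_1+u_2^*$, and define $e_r$, $e_y$ and $e_\xi$ likewise. The equations give
\[
e_r=-\alpha z^*(ce_u^*+se_r)+\beta e_\xi,\qquad e_y=-ce_r-se_u^*.
\]
Eliminating $e_r$ and using $c^2-s^2=1$,
\begin{equation}
e_y=\frac{\alpha z^*-s}{1+\alpha sz^*}\,e_u^*-\frac{c\beta}{1+\alpha sz^*}\,e_\xi. \label{eq:stage}
\end{equation}
A vacuum pair has $\Sigma=I$, and $e_\xi$ is independent of $e_u$. By induction, $\Sigma=g_jI$ after stage $j$ for some scalar $g_j$, with $g_0=1$. So the cascade is balanced and $V=4g_n$.

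For $\alpha=1$, (\ref{eq:stage}) gives (\ref{eq:product}). Since $|\theta-\theta_j|\le2\delta<\pi$, the $j$th factor converges uniformly on $\mathcal I$ to $\tan^2\frac{\theta-\theta_j}2$ as $s\uparrow1$. Lemma~\ref{lem:nodes} and Theorem~\ref{th:lower} complete the proof of (i).

For $s=\alpha<1$, put $\nu=(1-\alpha^2)/(1+\alpha^2)$. The identity $|1+\alpha^2z|^2+\alpha^2|1-z|^2=(1+\alpha^2)^2$ and (\ref{eq:stage}) give
\[
g_j=\tau_jg_{j-1}+\nu(1+\tau_j),\qquad
\tau_j=\frac{4\alpha^2\sin^2(\varphi/2)}{(1+\alpha^2)^2-4\alpha^2\sin^2(\varphi/2)}.
\]
Here $\tau_j\le\tan^2(\varphi/2)\le\tan^2\delta<1$. Summing a geometric series,
\[
g_n\le\prod_{j=1}^n\tau_j+\nu\,\frac{1+\tan^2\delta}{1-\tan^2\delta}\le\lambda_{2n}+\frac\nu{\cos2\delta}.
\]
\end{proof}

For $n=1$ we have $\theta_1=0$, so the cascade is the original dual-NOPA network, and (\ref{eq:product}) is a case of the formula in \cite{SNphase}. What makes the cascade work is that each stage multiplies the EPR operator by a scalar, up to taking its adjoint. The anti-squeezed quadratures never enter (\ref{eq:stage}).

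Theorem~\ref{th:lower} is also sharp for $N=1$. Sending one half of a two-mode squeezed pair with parameter $\rho$ gives $V/4=\cosh2\rho-\sinh2\rho\cos\theta$, and the minimum of this over $\rho$ at $\theta=\delta$ is $\sin\delta$.

Next we show that the feedback is essential when $\delta$ is close to $\pi/2$. Call a network \emph{loop-free} if its links can be numbered so that $w_\ell$ depends only on $u$, $r_1,\dots,r_{\ell-1}$ and their adjoints. This allows any number of trips back and forth.

\begin{theorem}
\label{th:loopfree}
Let $0<v<1$, and require $V\le4v$ on $\mathcal I$ under a reference offset. A lossless staggered cascade meets this requirement with
\[
N\le\frac4{\pi^2}\ln\frac4v\,\ln\frac4{\cos\delta}+2
\]
links. Every loop-free network that meets it has
\[
N\ge\operatorname{arcosh}(1/v)\sqrt{\frac{1-\cos\delta}{8\cos\delta}}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{th:cascade}, it suffices to take the least even $N$ with $N\mu(\sin\delta)>\mu(v)$. By (\ref{eq:mu}), $\mu(v)/\mu(\sin\delta)=\frac4{\pi^2}\mu(v)\mu(\cos\delta)$, and the first bound follows.

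In a loop-free network, induction shows that the coefficients of $r_\ell$ on $u$ and $u^\#$ are trigonometric polynomials in $\theta$ of degree at most $\ell$. Hence $V$ is a trigonometric polynomial of degree at most $2N$. By (\ref{eq:scalar}) and (\ref{eq:odd}),
\[
V(\theta)V(\theta+\pi)\ge16\,\frac{|1-\zeta^2|^2}{(1-|\zeta|^2)^2}\ge16.
\]
Write $(V(\theta)+V(-\theta))/8=W(\cos\theta)$. The polynomial $W$ has degree at most $2N$, takes values in $[0,v]$ on $[\cos\delta,1]$, and satisfies $W(-\cos\delta)\ge1/v$.

A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by the Chebyshev polynomial $|T_d|$ on the rest of the real line. Applying this to $2W/v-1$, after an affine change of variable, gives
\[
\frac1{v^2}\le\frac{1+T_{2N}(t_0)}2=T_N(t_0)^2,\qquad t_0=1+\frac{4\cos\delta}{1-\cos\delta}.
\]
So $\operatorname{arcosh}(1/v)\le N\operatorname{arcosh}t_0\le N\sqrt{2(t_0-1)}$.
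\end{proof}

\subsection{Common shift}
Under a common shift, $\Lambda=zI$ with $z=e^{\imath\theta}$, so $R$ is analytic in the whole disc. This restricts it much more than a bound on its degree does.

For $0<v<1$, let
\[
\mathcal H_v=\{\zeta\in\mathbb D:|1-\zeta|^2\le v(1-|\zeta|^2)\}.
\]
This is the disc with centre $1/(1+v)$ and radius $v/(1+v)$, which touches the unit circle at $1$. It is disjoint from $-\mathcal H_v$, and $\Omega_v=\mathbb D\setminus(\mathcal H_v\cup-\mathcal H_v)$ is a simply connected domain containing $0$.

Let $U_v$ be the bounded harmonic function on $\Omega_v$ that equals $1$ on the two small circles and $0$ on the unit circle, apart from the points $\pm1$. Extend it by $1$ to $\pm\mathcal H_v$. The extension is continuous and superharmonic on $\mathbb D$. By the maximum principle, the harmonic measure $U_v(0)$ is strictly increasing in $v$. Define
\[
v_c(\delta)=\inf\{v\in(0,1):U_v(0)>2\delta/\pi\}.
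\]

\begin{theorem}
\label{th:common}
Under a common shift, every static linear network that is well-posed on $\mathcal I$, with any number of links, satisfies $\max_{\mathcal I}V\ge4v_c(\delta)$. Lossless, balanced, loop-free networks of NOPAs and passive elements come arbitrarily close to this value. Moreover,
\begin{equation}
\frac\delta\pi\le v_c(\delta)\le\frac{2\delta}{\pi+\sqrt{\pi^2-4\delta^2}}. \label{eq:vc}
\end{equation}
\end{theorem}
\begin{proof}
We first prove (\ref{eq:vc}). Consider the harmonic function
\[
h(\zeta)=\frac{1-|\zeta|^2}{|1-\zeta|^2}+\frac{1-|\zeta|^2}{|1+\zeta|^2}.
\]
It is bounded on $\Omega_v$ and vanishes on the unit circle away from $\pm1$. The product of its two terms is at most $1$. On each small circle one term equals $1/v$, so the other lies in $[0,v]$. Hence $U_v/v\le h\le(1/v+v)U_v$ on $\Omega_v$. Since $h(0)=2$,
\[
\frac{2v}{1+v^2}\le U_v(0)\le2v.
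\]
This shows that the set defining $v_c$ is nonempty, and it gives (\ref{eq:vc}).

For the lower bound, suppose $V\le4v$ on $\mathcal I$ with $v<1$. The function $R(z)=D+zC(I-zA)^{-1}B$ is the transfer function of a contraction, so it is analytic with $\|R(z)\|\le1$ on $\mathbb D$. The rational function $\zeta(z)$ is odd on an arc by (\ref{eq:odd}), and therefore odd everywhere. Thus $\zeta(0)=0$, and $\zeta$ maps $\mathbb D$ into $\mathbb D$.

By Lemma~\ref{lem:noise}, $\zeta(e^{\imath\theta})$ lies in $\mathcal H_v$ for $\theta\in\mathcal I$ and in $-\mathcal H_v$ for $\theta\in\mathcal I+\pi$. The function $U_v\circ\zeta$ is nonnegative and superharmonic. Integrating it over $|z|=\rho$ and letting $\rho\uparrow1$ gives
\[
U_v(0)\ge\liminf_{\rho\uparrow1}\frac1{2\pi}\int_0^{2\pi}U_v(\zeta(\rho e^{\imath\theta}))\,d\theta\ge\frac{4\delta}{2\pi}.
\]
By strict monotonicity, $v\ge v_c(\delta)$.

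For the construction, fix $v$ with $U_v(0)>2\delta/\pi$. Let $\Phi:\mathbb D\to\Omega_v$ be the Riemann map with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry it is odd, and real on the real axis. The boundary of $\Omega_v$ is locally connected, so $\Phi$ extends continuously to the closed disc.

By symmetry and the conformal invariance of harmonic measure, $\Phi$ maps the arc $|\theta|<\frac\pi2U_v(0)$ onto $\partial\mathcal H_v\setminus\{1\}$. This arc contains $\mathcal I$. On $\mathcal I$, therefore, $\Phi$ takes values in a compact subset of $\mathbb D$ and satisfies $|1-\Phi|^2/(1-|\Phi|^2)=v$. By the last part of Lemma~\ref{lem:noise}, it is enough to find networks with two outputs and $Z=-\zeta\sigma$ for which $\zeta$ approximates $\Phi$ uniformly on the unit circle.

The functions $\Phi(\rho z)$ converge uniformly to $\Phi$ as $\rho\uparrow1$. Write $\Phi(\rho z)=zf(z^2)$. Then $f$ is analytic near the closed disc, where $|f|<1$. Let $\gamma_0,\gamma_1,\dots$ be its Schur parameters, and define its Schur approximants by
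\[
f^{[M]}(t)=m_0\circ\dots\circ m_M(0),\qquad m_j(\xi)=\frac{\gamma_j+t\xi}{1+\gamma_j^*t\xi}.
\]
They agree with $f$ to order $M$ at $t=0$.

By Geronimus' theorem, the $\gamma_j$ are the Verblunsky coefficients of the measure on $|t|=1$ with density $(1-|f|^2)/|1-tf|^2$. By Baxter's theorem, a strictly positive density with an absolutely convergent Fourier series has absolutely summable Verblunsky coefficients \cite[Chs.~3 and 5]{Simon}. Our density is positive and real analytic, so $\sum_j|\gamma_j|<\infty$. For $|t|=1$, each $m_j$ is an isometry of the hyperbolic metric on $\mathbb D$. It follows that $|f^{[M]}-f^{[M-1]}|\le\operatorname{artanh}|\gamma_M|$ on the circle, and hence on the closed disc. So $f^{[M]}\to f$ uniformly.

It remains to realize $\zeta=zf^{[M]}(z^2)$. Consider a pair of fields with $Z=-\zeta\sigma$, so that $y_1=-\zeta y_2'$ and $y_2=-\zeta y_1'$ when $u=0$. Multiplying $y_2$ by a phase $z$ replaces $\zeta$ by $z\zeta$. For any $\gamma\in\mathbb D$, a NOPA with $s/c=|\gamma|$ and suitable phase shifters implements
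\[
(y_1,y_2)\longmapsto\frac{(y_1-\gamma y_2^*,\ y_2-\gamma y_1^*)}{\sqrt{1-|\gamma|^2}},
\]
which replaces $\zeta$ by $(\gamma+\zeta)/(1+\gamma^*\zeta)$.

Alice starts with two vacuum fields, for which $\zeta=0$. She applies these maps with $\gamma=\gamma_M,\dots,\gamma_0$ in turn. Between consecutive maps she sends the second field to Bob, who returns it, and this multiplies $\zeta$ by $z^2$. After the last map she sends the second field to Bob, who keeps it. This loop-free network has $2M+1$ links and $\zeta=zf^{[M]}(z^2)$.
\end{proof}

The lower bound applies to any uncertainty set that contains the common shifts, for instance to independent errors of size $\delta$ on the individual links. In particular, the staggered cascade needs stable path lengths. It relaxes only the phase lock between the two lasers.

Table~\ref{tb:values} compares the two cases. For $\delta=30^\circ$, going from two links to four improves the optimum under a reference offset from $11.4$ dB to $28.9$ dB below shot noise. With $0.2$ dB of loss on every link, Theorem~\ref{th:cascade}(ii) still gives $V/4<0.048$ for four links, which no balanced two-link network achieves even without loss. Under a common shift of the same size, no network reaches $8$ dB.

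\begin{table}[htbp]
\centering
\caption{Infimum of the worst-case value of $\bar V/4$. The last column lists the bounds (\ref{eq:vc}).}
\label{tb:values}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{4}{c|}{Reference offset} & Common shift\\
\hline
$\delta$ & $N=1$ & $N=2$ & $N=4$ & $N=8$ & $N$ unrestricted\\
\hline
$30^\circ$ & $0.500$ & $0.0718$ & $0.00129$ & $4.2\times10^{-7}$ & $[0.166,\,0.172]$\\
\hline
$60^\circ$ & $0.866$ & $0.333$ & $0.0294$ & $2.2\times10^{-4}$ & $[0.333,\,0.382]$\\
\hline
$80^\circ$ & $0.985$ & $0.704$ & $0.170$ & $7.3\times10^{-3}$ & $[0.444,\,0.610]$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have found how wide a static linear network can make the minimum of the two-mode squeezing spectrum along two phase directions. Under a reference offset, the lossless dual-NOPA loop near threshold is minimax optimal for two links in the worst-quadrature criterion. Staggered cascades of it are optimal for every even number of links, and their noise decays exponentially. Under a common shift, no network improves on a single squeezed source by more than a factor of $\pi\sin\delta/\delta<\pi$.

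Some cases remain open. For odd $N\ge3$ we know only that the infimum of the worst-case $\bar V$ under a reference offset lies between $4\lambda_N$ and $4\lambda_{N-1}$. For the sum criterion $V$ and even $N$, we have not decided whether a stable unbalanced network can gain part of the remaining factor of two. The exact optimum at a fixed pump amplitude, at a fixed loss, or with both kinds of phase error present is also unknown.

\end{document}
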